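\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Random Errors and Cycle Lengths in OA]{Random Errors, Separation, and Cycle Lengths in Outer Approximation with Polynomial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The outer approximation algorithm for convex mixed-integer nonlinear programming can return to the same integer assignment when a subproblem lacks a constraint qualification or is solved inexactly. Tamm and Kronqvist showed that there can be a point near the exact solution at which gradient cuts fail to separate. We determine how large a share of the nearby points can fail, and how long the resulting cycles can last. We consider $p$ convex polynomial constraints of degree at most $d$, with $d$ even, in $n$ continuous variables, and independent errors that are uniform in a ball of radius $\delta$. As $\delta\to0$, the probability of separation is at least $1/2-o(1)$ for $d=2$, while for $d\geq4$ its worst-case order is $\delta^{(n-1)(d-3)/2}$. For a fixed optimality tolerance, we find the exact worst-case exponent of $1/\delta$ in the expected cycle length for all $n$, $p$ and $d$. For $p\geq n\geq2$ it equals $(d-1)d^{n-2}-1$, so smaller errors can cause much longer cycles. We also find the exact exponent, in terms of the tolerance, when the radius can be chosen anew in each iteration. For a family of quartic problems, every choice of radii gives an expected cycle length that is doubly exponential in $n$, whereas extended cutting planes for all constraints end the cycle in $2^{O(n)}$ iterations.
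\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
The outer approximation (OA) algorithm \cite{duran,fletcher} is one of the standard methods for convex mixed-integer nonlinear programming (MINLP). A mixed-integer linear programming (MILP) relaxation proposes an integer assignment. A nonlinear programming (NLP) subproblem then optimizes the continuous variables, and gradient cuts at its solution are added to the relaxation. If the subproblems satisfy a constraint qualification and are solved exactly, no assignment has to be treated twice.

Tamm and Kronqvist \cite{tamm} recently studied the cycling that occurs without these assumptions. They prove that a small feasible set with a Slater point contains a point, necessarily close to the solution, at which the cuts from the active constraints do not separate the MILP solution. They also prove finite convergence, with a constraint qualification only at the optimal assignments, when cuts from the extended cutting plane (ECP) algorithm \cite{westerlund} are used as a fallback. Their example of a line touching a disc has a further notable feature \cite[Sec.~5]{tamm}. The cut at the exact solution fails, and so does the cut after an error to one side, but a small error to the other side restores separation. Half of the errors are thus harmful, and the other half repair the algorithm.

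In this paper, we ask how far these observations extend. The result in \cite{tamm} provides one bad point, and we wish to know how many there can be. We also wish to know whether errors, accidental or deliberate, could replace the fallback, much as perturbation prevents cycling in the simplex method \cite{charnes}. We answer both questions for $p$ convex polynomial constraints of degree at most $d$ in $n$ continuous variables, when the errors are independent and uniformly distributed in a ball. No constraint qualification is assumed.

There are three results. Each consists of a bound for every feasible subproblem, with a constant that depends on the subproblem, and an example with one binary variable that attains the same order.

First, let the radius $\delta$ of the ball tend to zero. For quadratic constraints, the share of separating errors is asymptotically at least one half, so the disc is a worst case. For $d\geq4$, the share can be as small as $\delta^{(n-1)(d-3)/2}$ in order, but no smaller (Theorem~\ref{thm:separation}).

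Second, for a fixed optimality tolerance, the expected number of visits to one assignment has worst-case order $\delta^{-\alpha}$. Here, with $s=\min\{p,n\}$,
\[
\alpha=(d-1)d^{s-2}\bigl(1+(n-s)d/2\bigr)-(n-s+1)\qquad\text{if } s\geq2,
\]
and $\alpha=(n-1)\max\{d-3,0\}/2$ if $s=1$ (Theorem~\ref{thm:fixed}). In particular, the expectation stays bounded for two quadratic constraints, but need not do so for three quadratic constraints or for a single quartic one.

Third, if $n\geq2$ and the radius is chosen as well as possible in every iteration, the worst-case order in terms of the tolerance $\Delta$ is $\Delta^{-\beta}$. Here $\beta=(d-2)d^{s-1}(n-s)/2$, now with $s=\min\{p,n-1\}$ (Theorem~\ref{thm:varying}). Varying the radius therefore removes the difficulty for quadratic constraints, but not for higher degrees. One example has five continuous variables, four quartic constraints and tolerance $1/4$. With probability at least one half it cycles for more than $2^{63}$ iterations, whatever the radii are.

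We are not aware of earlier bounds on these probabilities or cycle lengths, and the closest work is \cite{tamm}. Li and Vicente \cite{livicente} adapt the cuts to the residuals of inexactly solved subproblems, and Coey, Lubin and Vielma \cite{coey} account for the feasibility tolerance of the linear solver. Failure of OA in the absence of strong duality is discussed in \cite{lubin}. The exponential lower bound of Hijazi, Bonami and Ouorou \cite{hijazi} counts distinct assignments, whereas we count returns to a single one.

Several of our tools are adapted from other areas. Chains of constraints like the one in our example are standard in the theory of error bounds \cite{wang,borweinliyao}. The upper bounds use facial reduction \cite{borweinwolkowicz} and follow residuals through its steps in the manner of \cite{wang,sturm}. An error bound says how small the residuals have to be. The new difficulty is to find how likely random cuts are to make them that small. For this we use sublevel sets of convex polynomials, as in \cite{bruna}, and finite norming sets for polynomials, as in \cite{calvi}. Gradients at random nearby points also underlie the gradient sampling method \cite{burke}.

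Section~\ref{sec:background} fixes the notation and presents the running example, and Section~\ref{sec:cycling} describes the model of the errors. Sections~\ref{sec:CQ} and~\ref{sec:random} develop the tools for subproblems without a constraint qualification and for cuts at random points. The three results are proved in Section~\ref{sec:theory}. Section~\ref{sec:ECP} compares them with the ECP fallback, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}
The problems under study are
\begin{equation}\label{eq:P}\tag{$P$}
\begin{array}{rl}
\min & f(x,y)=c^\top x+c_0^\top y\\
\text{s.t.} & g_i(x,y)\leq0,\quad i=1,\dots,p,\\
& x\in\X,\ y\in\Y,
\end{array}
\end{equation}
where $\X\subset\R^n$ is a nonempty polytope and $\Y\subset\Z^m$ is finite. Each $g_i$ is a polynomial of degree at most $d$ that is convex on $\R^{n+m}$. A convex polynomial is affine or has even degree, so we take $d\geq2$ to be even.

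Our results concern one assignment $\hat y$ for which the NLP subproblem, that is, \eqref{eq:P} with $y=\hat y$, is feasible. We fix an optimal solution $\bar x$ of the subproblem, denote its value by $v$, and abbreviate $g_i(x,\hat y)$ to $g_i(x)$. For a differentiable function $g$, let
\[
\ell_g(a;x)=g(a)+\nabla g(a)^\top(x-a).
\]
For $y=\hat y$, the gradient cut for $g_i$ at $(a,\hat y)$ reads $\ell_{g_i}(a;x)\leq0$. It is valid for every $a\in\R^n$. The cuts at a finite set $A\subset\R^n$ give the relaxation
\[
\X(A)=\{x\in\X\colon \ell_{g_i}(a;x)\leq0\text{ for all }a\in A\text{ and all }i\},
\]
and we let $v(A)\leq v$ be the minimum of $f(\cdot,\hat y)$ over $\X(A)$. All constraints are linearized here. However, the general bounds in Section~\ref{sec:theory} use only those that are active at $\bar x$, and the bounds for the examples remain true if cuts are omitted.

The norm $\|\cdot\|$ is Euclidean, and $\Ball(r)$ is the closed ball of radius $r$ about the origin. Unless stated otherwise, $C\geq1$ is a constant that depends only on the subproblem, $\bar x$ and $d$, and it may change from line to line. We write $u\asymp w$ if $w/C\leq u\leq Cw$.

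\subsection{Running example}
All our negative results come from one family. For $1\leq s\leq n$ and $\Delta\in(0,1/2]$, consider
\begin{equation}\label{eq:example}
\begin{array}{rl}
\min & -x_1-(1-\Delta)y\\
\text{s.t.} & x_j^d-x_{j+1}+y^2\leq1,\quad j=1,\dots,s-1,\\
& x_s^d+x_{s+1}^2+\dots+x_n^2+y^2\leq1,\\
& x\in[-1,1]^n,\ y\in\{0,1\}.
\end{array}
\end{equation}
There are $s$ nonlinear constraints. For $n=s=1$ and $d=2$, the constraint is the disc from \cite{tamm}.

For $y=0$, the origin is a Slater point, and $x=(1,0,\dots,0)$ is optimal with value $-1$. For $y=1$, the last constraint forces $x_s=\dots=x_n=0$, and the others then force $x=0$. We always study $\hat y=1$, so that $\bar x=0$ and $v=-1+\Delta$. This subproblem depends on $\Delta$ only through a constant in the objective. Since $y=0$ is the only optimal assignment, \eqref{eq:example} satisfies the relaxed assumption of \cite[Sec.~6.2]{tamm}.

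\section{Cycling with non-exact solutions}\label{sec:cycling}
Suppose that the $k$th visit to $\hat y$ produces cuts at the point
\begin{equation}\label{eq:model}
a^k=\bar x+r_k\xi^k,
\end{equation}
where $\xi^1,\xi^2,\dots$ are independent and uniformly distributed in $\Ball(1)$, and $r_k\geq0$. A constant radius $r_k=\delta$ models a solver of accuracy $\delta$ whose errors have no preferred direction. A varying radius also covers perturbations that are made on purpose. Only the linearization point is perturbed, and the value $v$ is taken to be known.

For a tolerance $\Delta>0$, we define the \emph{cycle length}
\[
T=\inf\{k\geq1\colon v(\{a^1,\dots,a^k\})\geq v-\Delta\}.
\]
If the OA algorithm stops once its bounds differ by at most $\Delta$, it solves the subproblem for $\hat y$ at most $T$ times. Indeed, any later MILP solution with $y=\hat y$ has value at least $v-\Delta$, while the upper bound is at most $v$.

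In the running example, started at $y=1$ with tolerance $\Delta$, all $T$ visits take place. After $k<T$ visits, the relaxation contains a point with $y=1$ and value below $-1$, and no point with $y=0$ has such a value. Hence the algorithm does not stop, and the MILP proposes $y=1$ again.

To bound $T$ from below, we will choose a test point $z\in\X$ with $f(z,\hat y)<v-\Delta$. If each visit separates $z$ with probability at most $\omega$, the union bound gives
\begin{equation}\label{eq:union}
\Prob(T\leq k)\leq k\omega
\qquad\text{and}\qquad
\E T\geq\sum_{k\geq0}\max\{1-k\omega,0\}\geq\frac1{2\omega}.
\end{equation}
The next example describes the linearization points that can separate our test points.

\begin{example}\label{ex:cusp}
Consider the last constraint of \eqref{eq:example} with $y=1$. Let $z_s=\zeta>0$ and $z_j=0$ for $j>s$. At $z$, the linearization at $a$ has the value
\[
d\,a_s^{d-1}\zeta-(d-1)a_s^d-\sum_{j>s}a_j^2 .
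\]
Since $d$ is even and $d/(d-1)\leq2$, this can be positive only if
\begin{equation}\label{eq:cusp}
0<a_s<2\zeta\qquad\text{and}\qquad\sum_{j>s}a_j^2<d\,a_s^{d-1}\zeta .
\end{equation}
For $d=2$, this region resembles a half-space near the origin. For $d\geq4$ and $s<n$, it has a cusp at the origin, and so it occupies a vanishing share of a small ball.
\end{example}

\section{Subproblems without a constraint qualification}\label{sec:CQ}
This section provides a substitute for the Karush--Kuhn--Tucker (KKT) conditions. In the proofs of the general bounds, up to the end of Section~\ref{sec:theory}, we translate $\bar x$ to the origin and discard the constraints that are inactive there. By convexity, the origin remains optimal, and $v(A)$ can only decrease.

We call a convex polynomial $B$ of degree at most $d$ a \emph{remainder} if $B(0)=0$ and $\nabla B(0)=0$. A remainder is nonnegative, and we denote its zero set by $Z(B)$. Each constraint can now be written as $g_i(x)=b_i^\top x+B_i(x)$ with a remainder $B_i$, and its cut at $a$ is
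\begin{equation}\label{eq:cut}
b_i^\top x+\ell_{B_i}(a;x)\leq0.
\end{equation}

By equivalence of norms, there is a constant $M\geq1$, depending only on $d$, such that every univariate polynomial $\varphi(\tau)=\sum_{j=0}^d\varphi_j\tau^j$ satisfies
\begin{equation}\label{eq:norms}
\sum_{j=0}^d|\varphi_j|\leq M\max_{0\leq\tau\leq1}|\varphi(\tau)|.
\end{equation}
Put $M'=(2d+1)M$. We first collect some elementary consequences. Estimates of this type are familiar from \cite{bruna}.

\begin{lemma}\label{lem:remainder}
Every remainder $B$ has the following properties.
\begin{enumerate}[(i)]
\item The set $Z(B)$ is a subspace, and $B(x+z)=B(x)$ for all $z\in Z(B)$.
\item If $|\lambda|\geq1$, then $B(\lambda x)\leq M|\lambda|^dB(x)$.
\item If $B(a)\leq t$ and $B(x)\leq t$, then $|\ell_B(a;x)|\leq M't$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $Z(B)$ is convex and contains the origin. If $z\in Z(B)$, the polynomial $\tau\mapsto B(\tau z)$ vanishes on $[0,1]$, and hence everywhere. Thus $Z(B)$ is a subspace. Moreover, $0\leq B(x+\tau z)\leq(B(2x)+B(2\tau z))/2=B(2x)/2$. A bounded polynomial in $\tau$ is constant, which proves (i).

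On $[0,1]$, the polynomial $\varphi(\tau)=B(\tau x)$ takes values in $[0,B(x)]$. So \eqref{eq:norms} gives (ii), and also $\nabla B(x)^\top x=\varphi'(1)\leq dMB(x)$. In (iii), we therefore have $\ell_B(a;0)\geq-dMt$. Convexity gives $\ell_B(a;x)\leq t$ and $\ell_B(a;-x)\leq B(-x)\leq Mt$. Hence
\[
\ell_B(a;x)=2\ell_B(a;0)-\ell_B(a;-x)\geq-M't. \qedhere
\]
\end{proof}

For a subspace $L$, let $I(L)=\{i\colon L\subset Z(B_i)\}$ index the constraints that are linear on $L$. Define the polytope
\[
P(L)=\{x\in\X\cap L\colon b_i^\top x\leq0\text{ for }i\in I(L)\},
\]
which contains the origin. The following lemma is facial reduction \cite{borweinwolkowicz} in the form that we need. The case $q=0$ corresponds to the KKT conditions.

\begin{lemma}\label{lem:reduction}
There are an integer $0\leq q\leq\min\{p,n\}$, subspaces
\[
L_1\subsetneq L_2\subsetneq\dots\subsetneq L_{q+1}=\R^n,
\]
and nonnegative vectors $\lambda^0,\dots,\lambda^q$ such that, with $G_j=\sum_i\lambda_i^jB_i$,
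\begin{enumerate}[(i)]
\item $L_j=L_{j+1}\cap Z(G_j)$ and $\sum_i\lambda_i^jb_i^\top x\geq0$ on $P(L_{j+1})$, for $j=1,\dots,q$;
\item $c^\top x+\sum_i\lambda_i^0b_i^\top x\geq0$ on $P(L_1)$.
\end{enumerate}
In particular, $L_j$ and $Z(G_j)$ have codimension at most $n-j+1$, and $G_j$ is not identically zero, for $j=1,\dots,q$.
\end{lemma}
\begin{proof}
We use the theorem of the alternative in \cite{fan}: if finitely many convex functions are nowhere simultaneously negative on a nonempty convex set, then some convex combination of them is nonnegative on that set.

Start with $L=\R^n$. No $x\in P(L)$ satisfies $c^\top x<0$ and $g_i(x)<0$ for all $i\notin I(L)$, since such a point would be feasible and better than the origin. Hence there are nonnegative multipliers, not all zero, with
\[
\lambda_0c^\top x+\sum_{i\notin I(L)}\lambda_ig_i(x)\geq0\qquad\text{for }x\in P(L).
\]
Replacing $x$ by $\tau x$, dividing by $\tau$ and letting $\tau\downarrow0$ gives the same inequality with $b_i^\top x$ in place of $g_i(x)$.

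If $\lambda_0>0$, we have obtained (ii), and we stop. Otherwise, we replace $L$ by $L\cap Z(\sum_i\lambda_iB_i)$ and repeat. Every index with $\lambda_i>0$ then enters $I(L)$, so $I(L)$ grows and $\dim L$ drops. There can be at most $\min\{p,n\}$ such steps. Numbering them in reverse order gives (i). The last claim follows from $\dim L_j\geq j-1$ and $L_j\neq L_{j+1}$.
\end{proof}

\section{Cuts at random points}\label{sec:random}
We now estimate how many random cuts are needed to imitate the steps of Lemma~\ref{lem:reduction}. A \emph{target family at radius $r$} is a finite family $\K$ of measurable subsets of $\Ball(r)\subset\R^n$ with positive volume. Its \emph{cost} is
\[
\sum_{K\in\K}\frac{\vol\Ball(r)}{\vol K}.
\]
A set \emph{hits} $\K$ if it meets every member. The expected number of independent uniform points of $\Ball(r)$ that are needed to hit $\K$ is at most the cost, because the largest of the waiting times is at most their sum.

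The first lemma says that a bounded number of targets suffices to nearly maximize all polynomials on a convex body. It is essential that the constants do not depend on the shape of the body. We write $\|F\|_K=\max_K|F|$.

\begin{lemma}\label{lem:net}
Let $K\subset\R^\nu$ be compact and convex with nonempty interior, and let $\kappa\in(0,1)$. There are at most $C$ compact subsets of $K$, each of volume at least $\vol K/C$, such that every finite set $A$ that meets all of them satisfies
\[
\max_AF\geq\max_KF-\kappa\|F\|_K
\]
for all polynomials $F$ of degree at most $d$. Here $C$ depends only on $\nu$, $d$ and $\kappa$.
\end{lemma}
\begin{proof}
These polynomials form a space of dimension $D=\binom{\nu+d}{d}$, on which $\|\cdot\|_K$ is a norm. By comparison of volumes, its unit sphere has a $\kappa/4$-net $\{F_l\}$ with at most $(1+8/\kappa)^D$ elements. Let $z^l$ maximize $F_l$ on $K$. Put $\tau=\kappa/(2M)$ and $K_l=(1-\tau)z^l+\tau K$, which is a subset of $K$ of volume $\tau^\nu\vol K$.

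Applying \eqref{eq:norms} to $F_l$ on the segments from $z^l$ to the points of $K$ shows that $F_l\geq F_l(z^l)-M\tau$ on $K_l$. If $\|F\|_K=1$, choose $l$ with $\|F-F_l\|_K\leq\kappa/4$. For $a\in A\cap K_l$ we obtain
\[
F(a)\geq F_l(z^l)-3\kappa/4\geq\max_KF-\kappa.
\]
The general case follows by scaling.
\end{proof}

The next lemma is the central estimate. It bounds the cost of cuts that confine $x$ to a neighbourhood of the zero set of a remainder. The natural place for the targets is a sublevel set, but that set can be too thin to give the sharp exponent. We therefore thicken it.

\begin{lemma}\label{lem:confine}
Let $B$ be a remainder such that $Z(B)$ has codimension $\nu\geq1$. For $\eta,r\in(0,1]$, put
\begin{equation}\label{eq:scales}
R=\min\{\eta,r\}/4,\qquad h=\eta R^{d-1},\qquad\rho=\min\{R,\sqrt h\}.
\end{equation}
There is a target family at radius $r$, of cost at most $C(r/R)(r/\rho)^{\nu-1}$, such that every finite set $A$ that hits it satisfies
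\[
\max_{a\in A}\ell_B(a;x)\geq h/C\qquad\text{whenever }\dist(x,Z(B))\geq\eta .
\]
Here $C$ depends only on $B$, $n$ and $d$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:remainder}(i), the value $\ell_B(a;x)$ depends only on the projections of $a$ and $x$ onto $Z(B)^\perp$. We first work in this $\nu$-dimensional space, where $B$ is positive away from the origin. Define
\[
t=\min_{\|x\|=R}B(x),\qquad S=\{x\colon B(x)\leq t\},\qquad K=S+\Ball(\rho).
\]
Lemma~\ref{lem:remainder}(ii) with $\lambda=1/R$ gives $t\geq R^d/C$. By convexity, $S\subset\Ball(R)$, and so $K\subset\Ball(r/2)$. Since $S$ contains a segment of length $R$,
\begin{equation}\label{eq:volume}
\vol K\geq R\rho^{\nu-1}/C.
\end{equation}

Fix $x$ with $\|x\|=\eta$, and consider the polynomial $F(a)=\ell_B(a;x)$, which has degree at most $d$. Let $F^+=\max_KF$. We claim that
\begin{equation}\label{eq:claim}
F^+\geq h/C\qquad\text{and}\qquad\|F\|_K\leq C_1F^+,
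\end{equation}
where $C_1\geq1$ does not depend on $x$, $\eta$ or $r$.

Write $x=\lambda x'$ with $\lambda>0$ and $B(x')=t$. Then $\|x'\|\leq R$, so $\lambda\geq\eta/R>1$. Since $\ell_B(a;\cdot)$ is affine,
\[
F(a)=\lambda\,\ell_B(a;x')-(\lambda-1)\,\ell_B(a;0).
\]
We have $\ell_B(x';x')=t$ and $\ell_B(x';0)\leq B(0)=0$. Therefore
\[
F^+\geq F(x')\geq\lambda t\geq h/C,
\]
which is the first part of \eqref{eq:claim}. Lemma~\ref{lem:remainder}(iii) also gives $|F|\leq2\lambda M't\leq2M'F^+$ on $S$.

The second derivatives of $F$ on $\Ball(1)$ are bounded uniformly for $\|x\|\leq1$. Hence, for $a\in S$ and $\|w\|\leq\rho$,
\[
F(a+w)+F(a-w)\geq2F(a)-C\rho^2\geq-4M'F^+-Ch\geq-CF^+.
\]
The point $a-w$ belongs to $K$, so $F(a-w)\leq F^+$. It follows that $F(a+w)\geq-C_1F^+$, which completes the proof of \eqref{eq:claim}.

Now apply Lemma~\ref{lem:net} to $K$ with $\kappa=1/(2C_1)$. If $A$ meets the resulting sets, then $\Phi(x)=\max_{a\in A}\ell_B(a;x)$ is at least $F^+/2\geq h/C$ at every $x$ with $\|x\|=\eta$. The function $\Phi$ is convex and $\Phi(0)\leq0$, so the same bound holds for $\|x\|\geq\eta$.

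Finally, we return to $\R^n$ by adding $Z(B)\cap\Ball(r/2)$ to each of these sets. The sums lie in $\Ball(r)$, and by \eqref{eq:volume} each has volume at least $R\rho^{\nu-1}r^{n-\nu}/C$. This gives the stated cost.
\end{proof}

Applying Lemma~\ref{lem:confine} once for each step of the reduction gives a bound on $v(A)$.

\begin{lemma}\label{lem:bound}
Let $q$ be as in Lemma~\ref{lem:reduction}. There are constants $\theta\in(0,1]$ and $C_0\geq1$ with the following property. Let $\eta_1,r_1,\dots,r_q\in(0,1]$. For $j=1,\dots,q$, define $R_j,h_j,\rho_j$ from $\eta_j,r_j$ by \eqref{eq:scales}, and put $\eta_{j+1}=\theta h_j$. Then there are target families $\K_j$ at radius $r_j$, of cost at most
\begin{equation}\label{eq:cost}
C\,(r_j/R_j)(r_j/\rho_j)^{n-j},
\end{equation}
such that every nonempty finite set $A\subset\Ball(1)$ that hits $\K_1,\dots,\K_q$ satisfies
\[
v(A)\geq v-C_0\Bigl(\eta_1+\min_{a\in A}\|a\|\Bigr).
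\]
\end{lemma}
\begin{proof}
Let $\K_j$ consist of the family given by Lemma~\ref{lem:confine} for $G_j$, $\eta_j$ and $r_j$, together with the set
\[
\{a\in\Ball(r_j)\colon\dist(a,L_j)\leq R_j\}.
\]
This set adds at most $C(r_j/R_j)^{n-j+1}$ to the cost. Since $\rho_j\leq R_j\leq r_j$ and $Z(G_j)$ has codimension at most $n-j+1$, we obtain \eqref{eq:cost}.

Let $x\in\X(A)$. We prove by downward induction on $j$ that
\begin{equation}\label{eq:induction}
\dist(x,P(L_j))\leq C\eta_j ,
\end{equation}
where the constants do not depend on $\theta$, provided that $\theta$ is small enough. The constraints in $I(\R^n)$ are linear and coincide with their cuts. Thus $x\in P(L_{q+1})$, which settles the case $j=q+1$.

Assume \eqref{eq:induction} for $j+1$. Combining the cuts \eqref{eq:cut} with Lemma~\ref{lem:reduction}(i) gives
\[
\ell_{G_j}(a;x)\leq-\sum_i\lambda_i^jb_i^\top x\leq C\eta_{j+1}=C\theta h_j\qquad\text{for all }a\in A.
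\]
If $\theta$ is small enough, Lemma~\ref{lem:confine} implies $\dist(x,Z(G_j))<\eta_j$. We also have $\dist(x,L_{j+1})\leq C\eta_{j+1}\leq C\eta_j$. As $L_j$ is the intersection of these two subspaces, $\dist(x,L_j)\leq C\eta_j$.

Next choose $a\in A$ with $\dist(a,L_j)\leq R_j\leq\eta_j$. For $i\in I(L_j)$, the gradient $\nabla B_i(a)$ is bounded, and it is orthogonal to $L_j$ by Lemma~\ref{lem:remainder}(i). Since $B_i(a)\geq0$, the cut \eqref{eq:cut} yields
\[
b_i^\top x\leq-\nabla B_i(a)^\top(x-a)\leq C\bigl(\dist(x,L_j)+\dist(a,L_j)\bigr)\leq C\eta_j .
\]
So $x$ violates the linear system that defines $P(L_j)$ by at most $C\eta_j$. Hoffman's theorem \cite{hoffman} states that the distance to the solution set of a fixed consistent linear system is at most a constant times the largest violation. This proves \eqref{eq:induction} for $j$.

Finally, \eqref{eq:induction} for $j=1$ and Lemma~\ref{lem:reduction}(ii) give $c^\top x\geq-C\eta_1-\sum_i\lambda_i^0b_i^\top x$. For every $a\in A$ and every $i$, the cut \eqref{eq:cut} gives $b_i^\top x\leq\|\nabla B_i(a)\|\,\|x-a\|\leq C\|a\|$. Since $f(x,\hat y)=v+c^\top x$, the lemma follows.
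\end{proof}

\section{Three theoretical results}\label{sec:theory}
We first consider a single visit, then repeated visits with a constant radius, and finally repeated visits with varying radii. In each theorem, part (i) holds for every feasible subproblem of \eqref{eq:P}, and part (ii) shows that its order cannot be improved.

\subsection{The probability of separation}
Let $\hat x\in\X$ satisfy $f(\hat x,\hat y)<v$. This is the case whenever $(\hat x,\hat y)$ solves the MILP and the subproblem does not close the gap. Let $\omega(\delta)$ be the probability that $\hat x$ violates one of the cuts at a uniformly distributed point of $\bar x+\Ball(\delta)$.

\begin{theorem}\label{thm:separation}
The probability $\omega(\delta)$ has the following properties.
\begin{enumerate}[(i)]
\item If $d=2$, then $\liminf_{\delta\to0}\omega(\delta)\geq1/2$. If $d\geq4$, then
\[
\omega(\delta)\geq\delta^{(n-1)(d-3)/2}/C
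\]
for all small $\delta>0$, where $C$ may depend on $\hat x$.
\item For \eqref{eq:example} with $s=1$ and $\hat x=(1,0,\dots,0)$, we have $\omega(\delta)\leq1/2$ and $\omega(\delta)\leq C\delta^{(n-1)(d-3)/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), use the normalization of Section~\ref{sec:CQ}. For $0<\tau\leq1$, the point $\tau\hat x$ lies in $\X$ and is better than the origin, so it violates a constraint. Hence there is an index $i$ with $g_i(\tau\hat x)>0$ along a sequence $\tau\downarrow0$, and it follows that $b_i^\top\hat x\geq0$. If $b_i^\top\hat x>0$, then $\hat x$ violates \eqref{eq:cut} for all $a$ near the origin, and $\omega(\delta)=1$ for small $\delta$.

Suppose instead that $b_i^\top\hat x=0$. Then $\hat x\notin Z(B_i)$, and the cut at $a$ separates $\hat x$ if $\ell_{B_i}(a;\hat x)>0$. For $d=2$, write $B_i(x)=x^\top Qx$ with $Q$ symmetric, so that $Q\hat x\neq0$. At $a=\delta\xi$, the condition becomes $2\xi^\top Q\hat x>\delta\,\xi^\top Q\xi$. Its probability tends to $1/2$.

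For $d\geq4$, apply Lemma~\ref{lem:confine} to $B_i$ with $\eta=\min\{1,\dist(\hat x,Z(B_i))\}$ and $r=\delta\leq\eta$. Then $R\asymp\delta$ and $\rho\asymp\delta^{(d-1)/2}$, so the cost is at most $C\delta^{-(n-1)(d-3)/2}$. If every target contained a point whose cut does not separate $\hat x$, these points would contradict the lemma. Thus one target consists entirely of separating points. Its probability is at least the reciprocal of the cost.

For (ii), apply \eqref{eq:cusp} with $\zeta=1$. A separating point of $\Ball(\delta)$ must satisfy $0<a_1\leq\delta$ and $\sum_{j>1}a_j^2<d\delta^{d-1}$. These points lie in one half of the ball, and they have volume at most $C\delta^{1+(n-1)(d-1)/2}$. Dividing by $\vol\Ball(\delta)$ proves the claim.
\end{proof}

\begin{remark}
The phenomenon does not require Slater's condition to fail exactly. Take $s=1$, $n\geq2$ and $d\geq4$, and change the right-hand side in \eqref{eq:example} to $1+\sigma$, where $0<\sigma\leq\delta^d<1$. The assumptions of \cite[Sec.~6.1]{tamm} now hold. The cuts are weaker than before, and $\|\bar x\|=\sigma^{1/d}\leq\delta$, so $\bar x+\Ball(\delta)\subset\Ball(2\delta)$. Hence we still have $\omega(\delta)\leq C\delta^{(n-1)(d-3)/2}$, with $C$ depending only on $n$ and $d$. Separation thus fails at all but a vanishing share of the points within distance $\delta$ of the solution.
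\end{remark}

\subsection{Cycle length at a fixed accuracy}
Separating one MILP solution does not end a cycle, since another point with the same assignment may take its place. The cycle length is governed by the exponents
\begin{align*}
\alpha_1&=(n-1)\max\{d-3,0\}/2,\\
\alpha_j&=(d-1)d^{j-2}\bigl(1+(n-j)d/2\bigr)-(n-j+1),\qquad 2\leq j\leq n.
\end{align*}
They are nondecreasing in $j$. Indeed, $\alpha_2=(d-2)+(n-2)(d(d-1)/2-1)\geq\alpha_1$, and for $2\leq j<n$,
\[
\alpha_{j+1}-\alpha_j=1+(d-1)d^{j-2}\Bigl(\frac d2-1+(n-j-1)\frac{d(d-1)}2\Bigr)>0 .
\]

\begin{theorem}\label{thm:fixed}
Fix $\Delta\in(0,1/2]$, let $r_k=\delta$ for all $k$ in \eqref{eq:model}, and put $s=\min\{p,n\}$. The following statements hold for all small $\delta>0$, where $C$ may depend on $\Delta$.
\begin{enumerate}[(i)]
\item Every feasible subproblem of \eqref{eq:P} satisfies $\E T\leq C\delta^{-\alpha_s}$.
\item The running example \eqref{eq:example} with this value of $s$ satisfies $\Prob(T\leq k)\leq Ck\delta^{\alpha_s}$ for all $k$, and $\E T\geq\delta^{-\alpha_s}/C$.
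\end{enumerate}
\end{theorem}
\begin{proof}
For (i), apply Lemma~\ref{lem:bound} with $\eta_1=\Delta/(2C_0)$ and $r_1=\dots=r_q=\delta\leq\eta_1$. The cycle ends, at the latest, when at least one point has been drawn and all the families $\K_j$ have been hit. Thus $\E T$ is at most one plus the sum of their costs.

For $j=1$, we have $R_1\asymp\delta$, $h_1\asymp\delta^{d-1}$ and $\rho_1\asymp\min\{\delta,\delta^{(d-1)/2}\}$. By \eqref{eq:cost}, the cost is at most $C\delta^{-\alpha_1}$. For $j\geq2$, we have $\eta_j\leq\delta$, and hence
\[
R_j\asymp\eta_j,\qquad\rho_j\asymp\eta_j^{d/2},\qquad\eta_{j+1}\asymp\eta_j^d.
\]
It follows that $\eta_j\asymp\delta^{(d-1)d^{j-2}}$, and the cost is at most
\[
C\delta^{n-j+1}\eta_j^{-1-(n-j)d/2}\leq C\delta^{-\alpha_j}.
\]
Since $j\leq q\leq s$ and the exponents are nondecreasing, (i) follows.

For (ii), we use \eqref{eq:union}. If $s=1$, the test point $z=(1,0,\dots,0)$ and Theorem~\ref{thm:separation}(ii) give the result. If $s\geq2$, let
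\[
z_1=1,\qquad z_2=d\delta^{d-1},\qquad z_{j+1}=z_j^d\quad(2\leq j<s),\qquad z_j=0\quad(j>s).
\]
For small $\delta$, this point belongs to $\X$, and its value is $v-1<v-\Delta$. It satisfies the cut for the first constraint at every $a\in\Ball(\delta)$, because
\[
d\,a_1^{d-1}z_1-(d-1)a_1^d-z_2\leq d\delta^{d-1}-z_2=0.
\]
It also satisfies the constraints numbered $2,\dots,s-1$, and therefore all their cuts. Only the last constraint can separate it.

Let $\zeta=z_s=(d\delta^{d-1})^{d^{s-2}}$. By \eqref{eq:cusp}, the points of $\Ball(\delta)$ that separate $z$ have volume at most $C\delta^{s-1}\zeta^{1+(n-s)d/2}$. Dividing by $\vol\Ball(\delta)$ shows that each visit separates $z$ with probability at most $C\delta^{\alpha_s}$.
\end{proof}

Theorem~\ref{thm:fixed} shows that small random errors end the cycle with probability one, without any fallback. However, the exponent is zero only if $n=1$, or if $d=2$ and $\min\{p,n\}\leq2$. In all other cases, the expected cycle length can tend to infinity as the accuracy improves. For quadratic constraints and $s\geq2$, the exponent is $(2^{s-2}-1)(n-s+1)$. Cycles can therefore be very long even though, by Theorem~\ref{thm:separation}, any fixed MILP solution with value below $v$ is separated with probability at least $1/2-o(1)$.

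\subsection{Cycle length with varying radii}
The proof above suggests a remedy. Each step of the reduction has its own scale $\eta_j$, so we may perturb at all of these scales in turn. The next theorem determines how much can be gained in this way.

\begin{theorem}\label{thm:varying}
Let $n\geq2$, and put
\[
s=\min\{p,n-1\},\qquad\beta=(d-2)d^{s-1}(n-s)/2 .
\]
The following statements hold for all $\Delta\in(0,1/2]$, with $C$ independent of $\Delta$.
\begin{enumerate}[(i)]
\item For every feasible subproblem of \eqref{eq:P}, there is a periodic sequence of radii in \eqref{eq:model}, depending on the subproblem and on $\Delta$, such that $\E T\leq C\Delta^{-\beta}$.
\item The running example \eqref{eq:example} with this value of $s$ satisfies $\Prob(T\leq k)\leq Ck\Delta^\beta$ for all $k$, and $\E T\geq\Delta^{-\beta}/C$. This holds for all random radii $r_k\geq0$, even if they depend on the entire sequence $\xi^1,\xi^2,\dots$.
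\end{enumerate}
\end{theorem}
\begin{proof}
For (i), apply Lemma~\ref{lem:bound} with $\eta_1=\Delta/(2C_0)$ and $r_j=\eta_j$. Use the radii $r_1,\dots,r_q$ cyclically, or the constant radius $\eta_1$ if $q=0$. The first point has norm at most $\eta_1$, so the cycle ends once all the families have been hit. Thus $\E T$ is at most one plus $q$ times the sum of the costs.

We have $R_j\asymp\eta_j\asymp\Delta^{d^{j-1}}$ and $\rho_j\asymp\eta_j^{d/2}$. By \eqref{eq:cost}, the cost of $\K_j$ is at most
\[
C\Delta^{-(d-2)d^{j-1}(n-j)/2}.
\]
The product $d^{j-1}(n-j)$ is nondecreasing for $1\leq j\leq n-1$ and vanishes for $j=n$. Its maximum over $j\leq\min\{p,n\}$ is therefore attained at $j=s$, which proves (i).

For $d=2$, part (ii) follows from $T\geq1$. For $d\geq4$, use the test point
\[
z_1=2\Delta,\qquad z_{j+1}=z_j^d\quad(1\leq j<s),\qquad z_j=0\quad(j>s).
\]
It belongs to $\X$, has value $v-2\Delta$, and satisfies all constraints but the last. Let $\zeta=z_s=(2\Delta)^{d^{s-1}}$. By \eqref{eq:cusp}, a cut at $a$ can separate $z$ only if
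\begin{equation}\label{eq:cone}
a_s>0\qquad\text{and}\qquad\sum_{j>s}a_j^2<d\,2^{d-3}\zeta^{d-2}\,a_s^2 .
\end{equation}
These conditions define a cone, so $a^k=r_k\xi^k$ can satisfy them only if $\xi^k$ does. The part of the cone in $\Ball(1)$ has volume at most $C\zeta^{(n-s)(d-2)/2}\leq C\Delta^\beta$. The claim now follows from \eqref{eq:union}.
\end{proof}

For quadratic constraints, $\beta=0$, and suitable radii bound the expected cycle length independently of the tolerance. For quartic constraints, a constant tolerance already leads to extremely long cycles.

\begin{example}\label{ex:double}
Take $d=4$, $s=n-1$ and $\Delta=1/4$ in \eqref{eq:example}, so that $\zeta=2^{-4^{n-2}}$. Condition \eqref{eq:cone} becomes $|a_n|<\sqrt8\,\zeta a_{n-1}$. The direction of $(\xi^k_{n-1},\xi^k_n)$ is uniformly distributed in the plane, so $\xi^k$ satisfies this with probability $\arctan(\sqrt8\,\zeta)/\pi<\zeta$. For every choice of radii, we obtain
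\[
\Prob(T\leq k)\leq k\,2^{-4^{n-2}} .
\]
For $n=5$, the cycle length exceeds $2^{63}$ with probability at least $1/2$.
\end{example}

\begin{remark}\label{rem:oblivious}
Choosing another error distribution in advance does not avoid these lower bounds. Let the errors be any random sequence in $\R^n$ that is chosen independently of the problem. Apply an independent, uniformly random orthogonal change of the variables $x$ to \eqref{eq:example}. In the original coordinates, every nonzero error then has a uniformly distributed direction, which is all that was used in connection with \eqref{eq:cone}. By averaging, for each $k$ there is a rotated copy of the example for which the bound on $\Prob(T\leq k)$ in Theorem~\ref{thm:varying}(ii), or in Example~\ref{ex:double}, holds.
\end{remark}

\section{Comparison with the ECP fallback}\label{sec:ECP}
The fallback of \cite{tamm} linearizes at the MILP solution, and so it adapts to the problem. For comparison, we bound its cycle length in the variant that linearizes all constraints. The basic ECP algorithm linearizes only the most violated one, and the bound below is not claimed for that variant. The proof is the usual packing argument for cutting plane methods, see for example \cite[Prop.~1]{lan}, applied to one sublevel set at a time.

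\begin{proposition}\label{prop:ECP}
Let $\Delta>0$ and $Q=\{x\in\X\colon f(x,\hat y)\leq v-\Delta\}$. Suppose that $x^1,\dots,x^k\in Q$, and that each of these points satisfies the cuts for all constraints at the earlier ones. Put $\mu=\min_Q\max_ig_i>0$ and $\Gamma=\max_{\X}\max_ig_i$. Then
\[
k\leq1+(1+4M')^{n+1}\bigl(1+\log_2(M'\Gamma/\mu)\bigr).
\]
In particular, $k\leq C\log(1/\Delta)$ for $\Delta\leq1/2$.
\end{proposition}
\begin{proof}
By \cite{fan}, some convex combination $G$ of the constraints is at least $\mu$ on $Q$. Move the origin to a minimizer of $G$ on $Q$. The linearization of $G$ at the origin is then at least $\mu$ on $Q$, and subtracting it from $G$ leaves a remainder $B$. Hence $B(x^l)\leq\Gamma$ for all $l$, and the cuts imply
\[
\ell_B(x^j;x^l)\leq-\mu\qquad\text{for }j<l.
\]
By Lemma~\ref{lem:remainder}(iii), at most one of the points has $B(x^l)<\mu/M'$.

Now consider the points with $t/2<B(x^l)\leq t$. Regard $F_l=\ell_B(\cdot\,;x^l)$ as a function on this finite set, with the maximum norm. These functions lie in a space of dimension at most $n+1$, and they have norm at most $M't$. For $j<l$, we have $F_j(x^j)>t/2$ and $F_l(x^j)<0$, so their pairwise distances exceed $t/2$. By comparison of volumes, there are at most $(1+4M')^{n+1}$ of them. Summing over the values $t=\Gamma,\Gamma/2,\dots$ with $t\geq\mu/M'$ gives the first bound.

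For the second, we use \L{}ojasiewicz's inequality \cite[Cor.~2.6.7]{bochnak}. It states that if $u$ and $w$ are continuous semialgebraic functions on a compact semialgebraic set, and $u$ vanishes wherever $w$ does, then $|u|^N\leq C|w|$ for some $N$ and $C$. Taking $u=\max\{0,v-f(\cdot,\hat y)\}$ and $w=\max\{0,g_1,\dots,g_p\}$ on $\X$ gives $\mu\geq\Delta^N/C$.
\end{proof}

In Example~\ref{ex:double}, every MILP solution with $y=1$ belongs to $Q$, and $\Gamma\leq2$. To estimate $\mu$, let $\tau_j=8^{-4^{j-1}}$, and suppose that $x\in Q$ has $g_i(x)\leq\tau_n$ for all $i$. Then $x_1\geq2\tau_1$, and induction gives $x_{j+1}\geq16\tau_{j+1}-\tau_n\geq2\tau_{j+1}$ for $j\leq n-2$. The last constraint function is then at least $16\tau_n$, which is a contradiction. Thus $\mu\geq8^{-4^{n-1}}$, and this fallback returns to $y=1$ only $2^{O(n)}$ times.

The logarithm in Proposition~\ref{prop:ECP} is needed. For \eqref{eq:example} with $n=s=1$, the cut at $\bar x$ removes no point with $y=1$, and the ECP iterates are $1,(1-1/d),(1-1/d)^2,\dots$ for as long as they exceed $\Delta$. As suspected in \cite[Sec.~6.2]{tamm}, there is therefore no iteration bound in terms of $|\Y|$ alone.

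\section{Conclusion}\label{sec:conclusion}
We have determined how much separation and convergence can suffer when the OA algorithm linearizes convex polynomial constraints at randomly perturbed solutions. Theorem~\ref{thm:separation} shows how far the existence of one bad point can be strengthened. For quadratic constraints, asymptotically at most half of the nearby points are bad. For higher degrees and $n\geq2$, nearly all of them can be, and the theorem gives the exact worst-case rate.

Theorems~\ref{thm:fixed} and~\ref{thm:varying} give the exact worst-case exponents of the expected cycle length for constant and for varying radii. Together with Remark~\ref{rem:oblivious} and Proposition~\ref{prop:ECP}, they show that perturbations chosen independently of the problem can be exponentially slower than ECP cuts for all constraints.

These are worst-case statements in exact arithmetic, and the constants in the upper bounds depend on the subproblem. The errors of an actual NLP solver depend on the constraints and may favour separating directions. Whether a particular solver does so is a question that our model leaves open.

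\end{document}
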